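# Reward Classes with a Common Deadline: The Optimal Online Exponent in Overload, and Near-Optimal Regret for Two Classes of Unit Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single server whose jobs reveal their service time, deadline and reward on arrival, and we compare policies with the best online policy.

We first treat an overloaded renewal queue with bounded service times, finitely many values of reward per unit of work, and a common deadline $d$. Under non-degeneracy and light-tail conditions, the best online policy misses the fluid bound by $e^{-\gamma d}$, up to polynomial factors. We determine $\gamma$ and give a simple policy that attains it. This exponent always exceeds that of admission control. It can exceed that of the Maximum Utility with Dropping policy by an arbitrarily large factor, which disproves two optimality theorems stated for that policy.

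We then treat slotted unit jobs with two rewards. For hidden Markov traffic with a common deadline and any fixed $\varepsilon>0$, we give a polynomial-time policy whose regret is at most $1+\varepsilon$ times the least online regret. For arbitrary traffic given by a simulator, with deadlines ordered within each class, the same holds up to an additive $\delta$, at a cost polynomial in $1/\delta$.

## I. Introduction

A congested link carries packets that differ in value and become useless when late. Its scheduler must repeatedly choose between an old cheap packet and a younger valuable one. If it sends the cheap packet, a later burst may push a valuable packet past its deadline. If it sends the valuable packet, a later lull may leave the link with nothing to send. This paper determines how these two risks should be traded.

For equal rewards and unit service times, Earliest Deadline First (EDF) is optimal [2]. Hajek and Seri [3] characterized the policies that serve the maximal number of packets and refined them for several classes. Givan, Chong and Chang [4] studied weighted loss for multiclass streams. Raviv and Leshem [1] proposed the Maximum Utility with Dropping (MUD) policy. Their Theorems 4 and 5 state that MUD is optimal for two rewards with equal service times, and for two service times with equal rewards, when deadlines exceed twice the longest service time. They examined general service times by simulation.

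Other work uses coarser measures of performance. In the worst case, the best deterministic competitive ratio for unit jobs is the golden ratio [5]. Hindsight optimization [6] and consensus [7] choose packets by sampling future traffic, and perform well in experiments. Nested simulation gives additive guarantees under general correlations for optimal stopping [8], and an error of $\varepsilon T$ over $T$ periods for packing problems and online bipartite independent set [9]. In a queue with long deadlines, the whole avoidable loss may be exponentially small, so such guarantees cannot separate good policies from poor ones.

On the asymptotic side, Kruk, Lehoczky, Ramanan and Shreve [10] analyzed single-class EDF in heavy traffic. Atar and Cohen [11] solved a multiclass finite-buffer control problem at the moderate deviation scale. Exponentially small inefficiency is also known for allocation from a finite store [12]. In our queue a cheap job can wait before its fate is decided, and this changes the exponent.

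We prove the following.

- **Renewal traffic with a common deadline (A1–A3 below).** Theorem 1 gives the exact online and clairvoyant exponents, for general bounded service times. Theorem 2 bounds the exponents of admission control and of MUD. As a result, Theorems 4 and 5 of [1] do not hold as stated.
- **Slotted unit jobs with two rewards and ordered deadlines (A4–A5).** Theorem 3 identifies the optimal online regret with a covering problem. Theorem 4 gives an approximation scheme for that regret. For hidden Markov traffic with a common deadline it has no additive error.

The scheme borrows three ideas. Charging a decision for the costs that it forces, and balancing these costs, comes from Levi, Roundy, Shmoys and Truong [13]. Multiplicative labels raised in phases come from Garg and Könemann [14] and Fleischer [15]; see also the multi-pass water-filling of Kapralov [16]. Recursive sampling with stored results follows [9].

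Deadlines that overtake one another within a class are outside the scope of all our results.

Section II defines the models and Section III recalls the reference policies. Section IV introduces the new policies, and Section V analyzes them. Section VI evaluates the exponents in examples, and Section VII concludes.

## II. Queuing with rewards and deadlines

Job $j$ arrives at time $t_j$ and reveals its service time $B_j$, reward $W_j$ and expiry time $e_j$. It is *pending* at time $t\in[t_j,e_j]$ if its service has not started, and it is *lost* if its service never starts. Service is non-preemptive, and the system is empty at time $t_0=0$.

An online policy may randomize and may idle. A clairvoyant schedule also knows all future jobs. The policies that we construct never idle while a job is pending.

### A. The renewal model

- **A1.** The triples $(A_j,B_j,W_j)$ are i.i.d., where $A_j=t_j-t_{j-1}>0$. Rewards are bounded and nonnegative, $0<B_{\min}\le B_j\le\bar B$, and $e_j=t_j+d$.
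- **A2.** There are $v,c_0>0$ such that $|W_j/B_j-v|$ is either $0$ or at least $c_0$. A job is *high*, *low* or a *filler* according as $W_j/B_j$ is above, equal to or below $v$. With $H_j=B_j\mathbf 1\{j\text{ high}\}$, $L_j=B_j\mathbf 1\{j\text{ low}\}$ and $V_j=H_j+L_j$,
$$\mathbb EH<\mathbb EA<\mathbb EV .$$
- **A3.** There are $\theta_1,\theta_2>0$ with
$$\mathbb Ee^{\theta_1(H-A)}=1,\qquad \mathbb Ee^{\theta_2(A-V)}=1,$$
and $\mathbb Ee^{\theta A}<\infty$ for some $\theta>\theta_2$.

In an overloaded queue with finitely many positive values of $W/B$, A2 fails only if some set of top classes has load exactly one. For Poisson arrivals with independent marks, A2 implies A3 whenever high jobs occur.

Define $\eta$ and $\kappa$ by
$$\frac1\eta=\frac1{\theta_1}+\frac1{\theta_2},\qquad \mathbb Ee^{\kappa A-\eta L}=1 .$$
The last expectation increases in $\kappa$, is below one at $0$, and is at least one at $\theta_2$. Hence $\kappa\in(0,\theta_2]$ is well defined. Put
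$$\gamma=\min\{\theta_1,\theta_2,\eta+\kappa\},\qquad \gamma_0=\min\{\theta_1,\theta_2\}.$$

**Definition 1.** The fluid bound per job is $\bar U=\mathbb E(W-vB)^++v\,\mathbb EA$. The *gap* of a policy $\pi$ is
$$G^\pi=\limsup_{n\to\infty}\Big(\bar U-\frac1n\,\mathbb E\sum_{j\le n\text{ served}}W_j\Big).$$
The infimum of the gap over clairvoyant schedules is $G^{\rm off}$.

Below, $c$ and $C$ denote positive constants that depend only on the law of $(A,B,W)$, and $d$ is sufficiently large.

Time is *wasted* when the server is idle or serves a filler. Let $F_n$ be the number of lost high jobs among the first $n$, plus the time wasted in $[0,t_n]$. The served jobs among the first $n$ have total work $t_n-(\text{idle time in }[0,t_n])+O(d)$. So their expected reward falls short of $n\bar U$ by
$$\mathbb E\Big[\sum_{\text{lost high}}(W_j-vB_j)+\sum_{\text{served fillers}}(vB_j-W_j)+v\cdot\text{idle time}\Big]+O(d).$$
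By A1 and A2,
$$c\limsup_n \mathbb EF_n/n\le G^\pi\le C\limsup_n\mathbb EF_n/n .\tag{1}$$

We write $H(n,j]=H_{n+1}+\dots+H_j$, and similarly for $A$, $L$ and $V$. The two risks are described by the random walks
$$S_1(n,j)=H(n,j]-A(n,j],\qquad S_2(n,j)=A(n,j]-V(n,j].$$

### B. The slotted dual reward model

- **A4.** There are $T$ slots and at most $N$ unit jobs. A job can be served in any slot from its arrival slot to its expiry slot $e_j\le T$. It is *high* with reward $w_{\max}$ or *low* with reward $w_{\min}$, where $w_{\min}>0$ and $\Delta=w_{\max}-w_{\min}>0$.
- **A5.** Within each class, a job that arrives later does not expire earlier.

The law of the input is arbitrary. A5 holds, for example, when each class has its own fixed delay bound. We number the jobs of each class by arrival, breaking ties by expiry. The *history* at slot $t$ consists of the jobs that have arrived up to and including that slot.

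**Definition 2.** The *regret* $R^\pi$ is the expected difference between the clairvoyant optimum and the reward of $\pi$. Its minimum over online policies is $R^*$.

## III. Scheduling policies

### A. Earliest Deadline First and Static Priority

In the slotted model, EDF serves the pending job with the earliest expiry. Ties go to high jobs and then to the smaller number. Static Priority (SP) serves the first pending high job if there is one, and otherwise the first pending low job.

We use two classical facts about unit jobs. On any fixed set of slots, EDF serves the maximal number of jobs. Also, the schedulable sets form a matroid, so one clairvoyant schedule maximizes both the number of high jobs served and the total number served.

### B. Admission control and MUD

In the renewal model, call a policy *committing* if it decides on arrival whether each job will be served.

Call a non-idling policy *late-dropping* if it keeps all jobs until they are served, with one exception: when an arrival finds more than $d$ units of work in the system, one job may be dropped.

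MUD [1] keeps its queue in deadline order. When an insertion makes a job late, it drops a job with the least ratio $W/B$. It may also exchange the first two jobs if neither becomes late.

With a common deadline, MUD is late-dropping in both cases of [1, Theorems 4 and 5]. Indeed, only the new job can be late, and by at most the length of its predecessor. When service times are equal, or rewards are equal, MUD drops either the new job or a job at least as long as that predecessor. This restores feasibility.

## IV. Risk Balancing scheduling policies

### A. The renewal model

Suppose that the server is free at time $t$. Let $x$ be the pending high work, and put
$$m=\min_{\ell\text{ pending and low}}\big(e_\ell-t+\text{pending low work that arrived after }\ell\big),$$
with $m=\infty$ if no low job is pending. A pending high job $j$ is *urgent* if
$$\bar B+(\text{pending high work that arrived before }j)>e_j-t .$$

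> **Risk Balancing (RB)**
>
> 1. If a high job is pending, and either some high job is urgent or $\theta_1(d-x)\le\theta_2(x+m)$, start the oldest pending high job.
> 2. Otherwise, start the oldest pending job that is high or low.
> 3. If there is none, start the oldest pending filler, if any.

The test compares $e^{-\theta_1(d-x)}$, which measures the risk of a burst, with $e^{-\theta_2(x+m)}$, which measures the risk of a lull. Since $\eta/\theta_1+\eta/\theta_2=1$, for all real $x$ and $m$,
$$\min\{\theta_1(d-x),\theta_2(x+m)\}\le\eta(d+m)\le\max\{\theta_1(d-x),\theta_2(x+m)\}.\tag{2}$$

### B. The slotted model

Let $\mathcal J_0$ be the set of high jobs lost by SP, and let $\mathcal I_0$ be the set of idle slots of EDF.

Call a pair $(t,i)$ *live* if high job $i$ has arrived by slot $t$ and $e_i>t$. For a live pair, define two queues at the end of slot $t$:

- $P^+(t,i)$ contains the arrived high jobs numbered at least $i$.
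- $P^-(t,i)$ contains the arrived high jobs numbered above $i$, and all arrived low jobs that expire after $t$.

Continue from these queues with the actual future arrivals, and put
$$J(t,i)=\{\text{high jobs lost by SP from }P^+(t,i)\}\setminus\mathcal J_0,$$
$$I(t,i)=\{\text{idle slots of EDF from }P^-(t,i)\}\setminus\mathcal I_0 .$$
For other pairs, both sets are empty. These sets depend on the whole input, but not on any policy.

Give each slot the weight $w_u=w_{\min}$ and each high job the weight $w_u=\Delta$.

**Definition 3.** A *selection* chooses one of $I(t,i)$ and $J(t,i)$ for each pair, using only the history at slot $t$ and independent randomness. Its *cost* is the expected weight of the union of the chosen sets.

A slot is a *conflict* if both classes are pending and the first low job expires strictly before the first high job $i$. The *policy of a selection* serves $i$ in a conflict slot $t$ if $I(t,i)$ is chosen. In all other cases it follows EDF.

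Order the $K=TN$ pairs lexicographically, and write $I_n,J_n$ for the sets of the $n$th pair. Fix an integer $k\ge3$. For $0\le r\le k^2$ let
$$\Theta_r=2e^{r/k},\qquad \lambda_r=(\Theta_r-2)\big(\Theta_r^{-1}-\Theta_{r+1}^{-1}\big),\qquad\text{where }\Theta_{k^2+1}^{-1}:=0 .$$

> **Iterated Risk Balancing (IRB)**
>
> 1. Give every slot and every high job $u$ the label $Y_u=1$.
> 2. For each pass $r=1,\dots,k^2$ and each step $n=1,\dots,K$, put
> $$f(z)=\sum_{u\in I_n}w_u\ln^+\frac z{Y_u},\qquad g(z)=\sum_{u\in J_n}w_u\ln^+\frac{\Theta_r-z}{Y_u}.$$
> Choose $z=z_{r,n}\in[1,\Theta_r-1]$ to balance the expectations of $f(z)$ and $g(z)$ given the history. Replace $Y_u$ by $\max(Y_u,z)$ on $I_n$, and by $\max(Y_u,\Theta_r-z)$ on $J_n$.
> 3. Draw one pass $r$ with probability proportional to $\lambda_r$, and draw $U$ uniformly from $[0,\Theta_r-2]$. Choose $I_n$ if $z_{r,n}-1>U$, and $J_n$ otherwise. Run the policy of this selection.

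The labels are functions of the whole input, but each $z_{r,n}$ depends only on the history at its step. The proof of Theorem 4 shows how to compute adequate values online.

## V. Performance analysis

### A. Common deadline case

The following standard estimate is proved in the Appendix.

**Lemma 1.** Let $i\in\{1,2\}$.

(a) For every real $b$,
$$\sum_{j\ge n}\mathbb P(S_i(n,j)\ge b)+\sum_{j\ge n}\mathbb E(S_i(n,j)-b)^+\le Ce^{-\theta_ib}.$$

(b) For $b\ge0$, the walk $S_i(n,\cdot)$ exceeds $b$ within $C(b+1)$ steps with probability at least $ce^{-\theta_ib}$.

Let $\Lambda_n$ be the low work that arrives in $[t_n-d,t_n]$, and put
$$m_n=\min_{0\le j\le n}\big((t_j+d-t_n)^++L(j,n]\big),\qquad \rho=\mathbb EL/\mathbb EA .$$

**Lemma 2.** For every $n$,
$$\mathbb Ee^{-\eta m_n}\le(1+\eta d)e^{-\min(\eta,\kappa)d},\qquad \mathbb Ee^{-\eta\Lambda_n}\ge ce^{-\kappa d},\qquad \mathbb E\Lambda_n\le\rho d+C .$$

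*Proof.* Extend the i.i.d. sequence to nonpositive indices. This can only decrease $m_n$ and increase $\Lambda_n$. Put $u_i=A(n-i,n]$. Then
$$M_i=\exp\big(\kappa u_i-\eta L(n-i,n]\big)$$
is a martingale with mean one.

Let $\xi=e^{-\min(\eta,\kappa)d}$. Since $\eta(d-u)^++\kappa u\ge\min(\eta,\kappa)d$ for $u\ge0$, we have $e^{-\eta m_n}\le\min\{1,\xi\sup_iM_i\}$. The maximal inequality $\mathbb P(\sup_i M_i\ge y)\le1/y$ bounds its mean by $\xi(1+\ln(1/\xi))$. This gives the first claim.

Let $\nu$ be the first $i$ with $u_i>d$, so that $\Lambda_n=L(n-\nu,n]$. Let $\tilde{\mathbb E}$ denote expectation under the law tilted by $M$. Jensen's inequality and Lorden's inequality (see the Appendix) give
$$\mathbb Ee^{-\eta\Lambda_n}=\tilde{\mathbb E}e^{-\kappa u_\nu}\ge e^{-\kappa(d+C)}.$$
Finally, Wald's identity and Lorden's inequality give $\mathbb E\Lambda_n=\rho\,\mathbb Eu_\nu\le\rho d+C$. ∎

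**Lemma 3.** $G^{RB}\le Cd\,e^{-\gamma d}$ and $G^{\rm off}\le Ce^{-\gamma_0d}$.

*Proof.* RB serves each class in order of arrival. Hence every job younger than a pending job of the same class is pending once it has arrived. At a decision time $t\in[t_n,t_{n+1})$, the terms defining $m$ therefore equal $e_\ell-t+L(\ell,n]$. Consequently,
$$m+t-t_n\ge m_n,\qquad m\ge m_{n+1}-\bar B .\tag{3}$$

*Lost high jobs.* Suppose that high job $j$ is lost. Let $t\in[t_n,t_{n+1})$ be the latest time up to $e_j$ at which a non-high job starts or an idle period ends. From $t$ until after $e_j$ the server is busy. Apart from at most one job, it serves high jobs older than $j$. Thus
$$\bar B+(\text{high work older than }j\text{ that is pending at }t\text{ or arrives later})>e_j-t.\tag{4}$$

We claim that $j>n$. Otherwise (4) says that $j$ is urgent at $t$, so no non-high job starts at $t$. Then an idle period ends at $t$, and $j$ is the only pending job. Now (4) reads $\bar B>d$, which is false.

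Since $t<t_{n+1}$, (4) gives $S_1(n+1,j)>d-x-2\bar B$, where $x$ is the pending high work at $t$. Either $x\le\bar B$, or the test in rule 1 failed at $t$. In the second case, (2) and (3) give
$$\theta_1(d-x)\ge\eta(d+m_{n+1}-\bar B).$$
In both cases,
$$S_1(n+1,j)\ge\min\{d,\ \eta(d+m_{n+1})/\theta_1\}-3\bar B .$$
The walk $S_1(n+1,\cdot)$ is independent of $m_{n+1}$. By Lemma 1(a), the expected number of losses assigned to a given $n$ is at most
$$C\big(e^{-\theta_1d}+\mathbb Ee^{-\eta(d+m_{n+1})}\big).\tag{5}$$

*Wasted time.* Call an instant $s$ *empty* if the server is free and no high or low job is pending. Every wasted instant follows an empty instant by at most $\bar B$.

Put $b_0=0$ and $b_n=\min\{d,\eta(d+m_n)/\theta_2\}$ for $n\ge1$. We claim that for each empty $s\in[t_{q-1},t_q)$ there is $n<q$ with
$$s-t_n-V(n,q-1]\ge b_n-2\bar B .\tag{6}$$

If no high or low job before $q$ is lost, take $n=0$. Otherwise let $\ell$ be the last such job. All high and low jobs between $\ell$ and $q$ are completed by time $s$. If none of them starts by time $e_\ell$, then $s-e_\ell\ge V(\ell,q-1]$, and we take $n=\ell$.

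In the remaining case, let $t\le e_\ell$ be the last start of one of these jobs, with $t\in[t_n,t_{n+1})$. That job overtakes $\ell$, so it is started by rule 1, and $\ell$ is low. All high jobs pending at $t$ are younger than $\ell$, and no low job overtakes $\ell$. Counting the work that must be done in $[e_\ell,s]$ gives
$$s-e_\ell\ge x-\bar B+H(n,q-1]+L(\ell,q-1].\tag{7}$$
There are two possible reasons for the use of rule 1.

- The inequality in rule 1 held. Since $m\le e_\ell-t+L(\ell,n]$, relations (7), (2) and (3) give
$$s-t_n-V(n,q-1]\ge x+m+t-t_n-\bar B\ge\eta(d+m_n)/\theta_2-\bar B .$$
- Some high job $j>\ell$ was urgent. Then $x+H(n,q-1]\ge e_j-t-\bar B+H(j,q-1]$. Substituting in (7) and using $t\le e_\ell$ gives
$$s-t_j-V(j,q-1]\ge d-2\bar B .$$

This proves (6).

By (6), $t_q-s\le S_2(n,q)-b_n+3\bar B$. So the waste assigned to the empty instants of $[t_{q-1},t_q)$ is at most
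$$\sum_{n<q}\big(S_2(n,q)-b_n+4\bar B\big)^+ .$$
Sum over $q$ and apply Lemma 1(a). The term $n=0$ contributes a constant. Each $n\ge1$ contributes at most
$$C\big(e^{-\theta_2d}+\mathbb Ee^{-\eta(d+m_n)}\big).\tag{8}$$
Since $2\eta\ge\gamma_0$, the bound for RB follows from (1), (5), (8) and Lemma 2.

*The clairvoyant schedule.* Replace the test in rule 1 by the condition that (4) holds for some pending or future high job $j$. In the analysis of losses, the case of a failed test is now impossible. Only the first term of (5) remains.

In the analysis of waste, let $j$ be the job that triggered the test. If $j<q$, the calculation for an urgent job applies unchanged. If $j\ge q$, the work $x+H(n,q-1]$ is completed in $[t,s]$, so (4) implies $S_1(q,j)>d-2\bar B$. The existence of such a $j$ is independent of $A_q$ and has probability at most $Ce^{-\theta_1d}$. The waste assigned to the interval is at most $A_q+\bar B$. All other cases contribute only the first term of (8). ∎

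**Theorem 1.** Assume A1–A3. For all sufficiently large $d$,
$$\frac cd\,e^{-\gamma d}\le\inf_{\pi\text{ online}}G^\pi\le G^{RB}\le Cd\,e^{-\gamma d},\qquad \frac cd\,e^{-\gamma_0d}\le G^{\rm off}\le Ce^{-\gamma_0d}.$$
In particular, knowing the future improves the exponent if and only if $\eta+\kappa<\min\{\theta_1,\theta_2\}$.

*Proof.* Only the lower bounds remain. Let $D=\lceil C_1d\rceil$, with $C_1$ a large constant. Let $E_n$ be the event that a high job with index within $D$ of $n$ is lost, or that at least one unit of time is wasted in $[t_n,t_{n+D}]$. Each lost job or wasted instant is counted for at most $2D+1$ values of $n$. By (1),
$$G^\pi\ge\frac cd\liminf_n\mathbb P(E_n).\tag{9}$$

The probability of more than $D$ arrivals in $[t_n-d,t_n]$ is at most $e^d(\mathbb Ee^{-A})^D$. For large $C_1$ this is negligible compared with every lower bound below. We may therefore disregard pending jobs with index less than $n-D$.

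Let $X$ be the pending high work at time $t_n$. Consider two events, each for some $j\le n+D$.

- *Burst:* $S_1(n,j)>(d-X)^++\bar B$. The work $X+H(n,j]$ does not fit in $[t_n,e_j+\bar B]$, so a high job is lost.
- *Lull:* $S_2(n,j)>X+\Lambda_n+\bar B+1$. At most $\bar B+X+\Lambda_n+V(n,j]$ of high and low work is available in $[t_n,t_j]$, so one unit of time is wasted.

For an online policy, the future jobs are independent of $(X,\Lambda_n)$. Apply Lemma 1(b) to the event with the smaller of the exponents $\theta_1(d-X)^+$ and $\theta_2(X+\Lambda_n)$. That exponent is at most $\theta_1d$, so $D$ steps suffice. By (2), it is also at most $\eta(d+\Lambda_n)$. Lemma 2 now gives
$$\mathbb P(E_n)\ge ce^{-(\eta+\kappa)d}.$$

For any schedule, online or not, $S_1(n,j)>d+\bar B$ forces a high loss. Jobs $1,\dots,n$ cannot occupy the server after $t_n+d+\bar B$, so $S_2(n,j)>d+\bar B+1$ forces one unit of waste. Lemma 1(b) gives $\mathbb P(E_n)\ge ce^{-\gamma_0d}$. Substituting these estimates in (9) completes the proof. ∎

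### B. Admission control and MUD

**Theorem 2.** Assume A1–A3, and let $d$ be sufficiently large.

(a) Every committing online policy has gap at least $(c/d)e^{-\eta d}$, and $\eta<\gamma$.

(b) If there are no fillers, every late-dropping online policy has gap at least $(c/d)e^{-\theta_1\rho d}$.

*Proof.* For (a), repeat the last proof with $X$ equal to all accepted work not yet started, and with $\Lambda_n$ replaced by zero. A burst forces the rejection of a high job, and a lull forces waste. Also, $\eta<\gamma$ because $\eta<\gamma_0$ and $\kappa>0$.

For (b), let $Z_n$ be the work in the system after arrival $n$ and any drop. Then
$$Z_n\ge\min\{Z_{n-1}-A_n+B_n,\ d-\bar B\}.$$
Iterating gives
$$(d-\bar B-Z_n)^+\le\max_{j\le n}S_2(j,n)+(d+S_2(0,n))^+ .$$
By Lemma 1(a), the first term has mean at most $C$, and the mean of the second tends to zero as $n\to\infty$.

The pending high work satisfies $X\ge Z_n-\bar B-\Lambda_n$. So Lemma 2 gives $\limsup_n\mathbb E(d-X)^+\le\rho d+C$. The burst event and Jensen's inequality yield $\liminf_n\mathbb P(E_n)\ge ce^{-\theta_1\rho d}$. Apply (9). ∎

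### C. Dual reward case

We now assume A4–A5. Call a policy *regular* if it never idles while a job is pending and always serves the first pending job of some class.

It suffices to consider regular policies. Given any $\pi$, simulate it and serve the first pending job of the class that $\pi$ serves. If there is none, or $\pi$ idles, serve the first pending job of any class. For each class, this runs EDF on a superset of the slots that $\pi$ gave to that class. So it serves at least as many jobs of each class.

The *profile* of a queue is the function $h(y)$ that counts its jobs with expiry at least $y$.

**Lemma 4.** Start several queues at the end of the same slot, with the same future arrivals.

(a) Suppose that one runs SP, a second runs a regular policy, and the high jobs of the first are contained in those of the second. Then every high job lost by the first is lost by the second.

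(b) Suppose that one runs EDF, a second is non-idling, and the first has a pointwise larger or equal profile. Then every idle slot of the first is idle for the second.

(c) Suppose that three queues run EDF, and the profile of the first is the minimum of the other two. Then the first is idle exactly when at least one of the others is idle.

*Proof.* For (a), suppose that the second queue serves a high job that is present in the first. That job is the first high job in both queues, so SP also serves it. Hence the inclusion persists.

For (b) and (c), consider slot $s$. The arrivals add the same function to all profiles. A non-idling queue is then idle exactly when $h(s)=0$. EDF maps $h(y)$ to $\min\{h(y),(h(s)-1)^+\}$ for $y>s$, and any other non-idling choice gives at most this value. Both operations are monotone and commute with pointwise minima. ∎

**Theorem 3.** Assume A4–A5. For every input law, $R^*$ equals the least cost of a selection. The policy of any selection has regret at most the cost of that selection.

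*Proof.* Let $\pi$ be regular, with lost high jobs $\mathcal J^\pi$ and idle slots $\mathcal I^\pi$. Lemma 4 gives $\mathcal J_0\subseteq\mathcal J^\pi$ and $\mathcal I_0\subseteq\mathcal I^\pi$. By the facts in Section III-A,
$$R^\pi=\mathbb E\big[\Delta\,|\mathcal J^\pi\setminus\mathcal J_0|+w_{\min}|\mathcal I^\pi\setminus\mathcal I_0|\big].\tag{10}$$

*From a policy to a selection.* Let $(t,i)$ be live. If $i$ is still in the queue after slot $t$, that queue contains $P^+(t,i)$. Then $J(t,i)\subseteq\mathcal J^\pi$ by Lemma 4(a), and we choose $J(t,i)$.

Otherwise $i$ has been served, so the queue is contained in $P^-(t,i)$. Then $I(t,i)\subseteq\mathcal I^\pi$ by Lemma 4(b), and we choose $I(t,i)$. By (10), this selection costs at most $R^\pi$.

*From a selection to its policy $\pi$.* Fix the input and the random choices. We show that every element counted in (10) lies in a chosen set.

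Let $j\in\mathcal J^\pi\setminus\mathcal J_0$. Let hybrid $t$ follow $\pi$ through slot $t$ and SP afterwards. For some $t$, hybrid $t$ loses $j$ and hybrid $t-1$ does not. Then $\pi$ departs from SP in slot $t$. So this slot is a conflict, with first high job $i$, and $J(t,i)$ was chosen. The remaining high jobs are exactly $P^+(t,i)$. Hence $j\in J(t,i)$.

Let $s\in\mathcal I^\pi\setminus\mathcal I_0$, and use hybrids that continue with EDF. For some $t<s$, hybrid $t$ is idle at $s$ and hybrid $t-1$ is not. In slot $t$, therefore, $\pi$ serves a high job $i$, whereas EDF would serve a low job $\ell$ with $e_\ell<e_i$. So $I(t,i)$ was chosen.

Let $h$ and $h'$ be the profiles of hybrids $t$ and $t-1$ after slot $t$. Let $h''$ be the profile of $P^-(t,i)$.

- The two hybrids differ only in holding $\ell$ or $i$. So $h'\ge h$, with equality for $y\le e_\ell$.
- $P^-(t,i)$ is the queue of hybrid $t$ together with some low jobs served earlier. By A5 these expire no later than $\ell$. So $h''\ge h$, with equality for $y>e_\ell$.

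Thus $h=\min(h',h'')$. By Lemma 4(c), EDF from $P^-(t,i)$ is idle at $s$. Hence $s\in I(t,i)$. ∎

Next we analyze IRB, allowing imperfect balancing.

**Lemma 5.** Let each $z_{r,n}\in[1,\Theta_r-1]$ be any function of the history at step $n$, and let $\chi$ be any deterministic selection. At step $(r,n)$, let $\bar f,\bar g$ be the conditional expectations of $f(z_{r,n})$ and $g(z_{r,n})$. Let $\bar\chi$ be $\bar f$ if $\chi$ chooses $I_n$, and $\bar g$ otherwise. Put
$$\beta_{r,n}=\Big(\frac{z_{r,n}\bar f+(\Theta_r-z_{r,n})\bar g}{\Theta_r}-\bar\chi\Big)^+ .$$
Then the selection made in statement 3 of IRB costs at most
$$\Big(1+\frac3k\Big)\Big({\rm cost}(\chi)+\frac1k\sum_{r,n}\mathbb E\beta_{r,n}\Big).$$

*Proof.* Let $\Phi_r=\mathbb E\sum_uw_u(Y_u-1)$ after pass $r$, with $\Phi_0=0$.

Suppose that pass $r$ is drawn, and use the labels at its end. A slot $u$ lies in a chosen set only if $U<Y_u-1$. A job $u$ lies in a chosen set only if $U\ge(\Theta_r-2)-(Y_u-1)$. So the cost $c_r$ given this pass is at most $\Phi_r/(\Theta_r-2)$.

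Since $(z-Y)^+\le z\ln^+(z/Y)$,
$$\frac{\Phi_r-\Phi_{r-1}}{\Theta_r}\le\sum_n\mathbb E\big[\bar\chi+\beta_{r,n}\big].$$
The quantities $f$ and $g$ are the increments of $\sum_u w_u\ln Y_u$ on $I_n$ and $J_n$. The terms $\bar\chi$ count increments only on the union chosen by $\chi$, and each $\ln Y_u$ grows by at most $k+1$ in total. So the sum of all $\mathbb E\bar\chi$ is at most $(k+1)\,{\rm cost}(\chi)$.

Summation by parts gives
$$\sum_r\lambda_rc_r\le\sum_r\frac{\Phi_r-\Phi_{r-1}}{\Theta_r}\le(k+1)\,{\rm cost}(\chi)+\sum_{r,n}\mathbb E\beta_{r,n},$$
$$\sum_r\lambda_r=\sum_r\frac{\Theta_r-\Theta_{r-1}}{\Theta_r}=k^2(1-e^{-1/k})\ge\frac{k^2}{k+1}.$$
Divide, and use $(1+1/k)^2\le1+3/k$. ∎

A *simulator* samples the input conditionally on any given history. Traffic is *hidden Markov* if the numbers of high and low arrivals in each slot are emitted by an explicitly given finite-state Markov chain, until slot $T-d$. We count arithmetic operations, logarithms and simulator calls at unit cost.

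**Theorem 4.** Assume A4–A5 and fix $\varepsilon\in(0,1)$.

(a) Given a simulator and $\delta\in(0,w_{\max})$, an online policy achieves regret at most $(1+\varepsilon)R^*+\delta$ in time $(TNw_{\max}/\delta\varepsilon)^{O(1/\varepsilon^2)}$.

(b) Suppose that the traffic is hidden Markov with $\sigma$ states, and every job expires $d$ slots after its arrival. Then an online policy achieves regret at most $(1+\varepsilon)R^*$ in time $(TN\sigma/\varepsilon)^{O(1/\varepsilon^2)}$.

*Proof.* Take $k=\lceil11/\varepsilon\rceil$. By Theorem 3, it suffices to bound the cost of the selection.

*Sampling.* In (a), put $p_n=q_n=1$. In (b), let $p_n$ and $q_n$ be the probabilities, given the history, that $I_n$ and $J_n$ are nonempty. Put $a_n=w_{\min}p_n$ and $b_n=\Delta q_n$.

Estimate the conditional mean of $f(z)$ by $p_n$ times its average over $M$ independent inputs drawn given the history. In (b), condition these inputs also on $I_n\ne\emptyset$. Estimate the mean of $g(z)$ in the same way, using $q_n$ and $J_n$.

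The estimates are continuous, and $f(1)=g(\Theta_r-1)=0$. So bisection finds a $z_{r,n}$ at which they differ by at most $(a_n+b_n)/\sqrt M$.

Use independent samples for each triple consisting of a pass, a step and a history. For a fixed table of samples, each $z_{r,n}$ is a function of the history, so Lemma 5 applies. The labels before a step depend only on table entries of earlier steps and passes.

Now
$$f(z)=\int_1^z w\big(\{u\in I_n:Y_u<\zeta\}\big)\,\frac{d\zeta}\zeta .$$
The estimate of the weight in this integral is unbiased, with standard deviation at most $Ka_n/\sqrt M$. So the largest error over $z$ has mean at most $2kKa_n/\sqrt M$. The same holds for $g$ with $b_n$. Since $\beta_{r,n}\le|\bar f-\bar g|$, the steps at which we sample satisfy
$$\frac1k\sum_{r,n}\mathbb E\big[\beta_{r,n};\text{ sampled}\big]\le\frac{4k^2K}{\sqrt M}\sum_n\mathbb E\big[a_n+b_n;\text{ sampled}\big].\tag{11}$$

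*Part (a).* Sample at every step, and let $\chi$ be an optimal selection. The right side of (11) equals $4k^2K^2w_{\max}/\sqrt M$. Take $M=\lceil(8k^2K^2w_{\max}/\delta)^2\rceil$ and apply Lemma 5.

*Part (b).* Given the history, the mean weight of $I_n$ lies in $[a_n,Ka_n]$, and that of $J_n$ lies in $[b_n,Kb_n]$. Let $v_n\in\{a_n,b_n\}$ correspond to the choice of a fixed optimal selection. Then $\mathbb Ev_n\le R^*$ for each $n$.

Call a step *lopsided* if $kK^2\min(a_n,b_n)\le\max(a_n,b_n)$. At such a step we do not sample. We set $z_{r,n}=\Theta_r-1$ if $a_n\le b_n$, and $z_{r,n}=1$ otherwise.

Obtain $\chi$ from the optimal selection by choosing $I_n$ or $J_n$, respectively, at the lopsided steps. At each of them the side not chosen by $\chi$ has zero increment, so $\beta_{r,n}=0$. A changed choice adds conditional mean weight at most $K\min(a_n,b_n)\le v_n/(kK)$. Summing over the $K$ steps gives
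$${\rm cost}(\chi)\le(1+1/k)R^* .$$

At every other step, $a_n+b_n\le2kK^2v_n$. So (11) is at most $8k^3K^4R^*/\sqrt M$, which equals $R^*/k$ for $M=64k^8K^8$. Lemma 5 bounds the cost by $(1+3/k)(1+2/k)R^*\le(1+\varepsilon)R^*$.

*The conditional samplers in (b).* With a common deadline, new jobs expire after all queued jobs. A queue therefore affects the future of EDF only through the number $Q\le d$ of its jobs that EDF will serve. Suppose that $\alpha$ jobs arrive in the next slot. That slot is idle exactly when $Q+\alpha=0$. Of the new jobs, $(Q+\alpha-d-1)^+$ will be lost, and $Q$ becomes $(\min\{Q+\alpha,d+1\}-1)^+$. The high jobs under SP obey the same recursion.

The event $I_n\neq\emptyset$ is thus decided by two copies of this recursion. For $J_n$, note that $P^+(t,i)$ and the high queue of the original SP run are nested. By Lemma 4(a), their later losses are nested too. So $J_n\ne\emptyset$ exactly when the run from $P^+(t,i)$ loses more jobs after slot $t$.

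Each event is therefore determined by a Markov chain with polynomially many states. A state consists of the hidden state, two values of $Q$, and a flag or a difference of loss counts. Forward filtering and backward recursion give the probability of the event and a sampler conditioned on it.

*Running time.* Generate table entries only when needed, and store them. To compute pass $r$ along an input, we need the earlier passes on that input and on at most $2KM$ sampled inputs. The earlier steps of pass $r$ are shared with those samples, because they share the history. The recursion has depth $k^2$, so it takes $(KM)^{O(k^2)}$ operations and sampler calls. The value $z_{r,n}$ uses the actual input only through the history at step $n$, so the policy is online. ∎

## VI. Numerical results

We evaluate the exponents for two systems with Poisson arrivals.

- **System 1** has unit service times and any two distinct positive rewards. High jobs arrive at rate $0.95$ and low jobs at rate $0.1$.
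- **System 2** has equal rewards. Jobs of length 1 arrive at rate $0.95$ and jobs of length 2 at rate $0.05$.

The entries below are rounded solutions of the equations in Section II.

| Exponent | System 1 | System 2 |
|---|---|---|
| Clairvoyant, $\gamma_0$ | 0.098 | 0.090 |
| Optimal online and RB, $\gamma$ | 0.055 | 0.052 |
| Upper bound for admission control, $\eta$ | 0.050 | 0.048 |
| Upper bound for MUD, $\theta_1\rho$ | 0.010 | 0.010 |

For large $d$, the two systems satisfy the hypotheses of Theorems 4 and 5 of [1], respectively. Yet RB earns strictly more per job than MUD. Both policies regenerate after an interarrival time longer than $d+\bar B$, so RB's lead grows linearly almost surely.

The ratio of the exponents is unbounded. In System 1, take arrival rates $1-\epsilon$ and $2\epsilon$, and let $\epsilon\to0$. Then $\theta_1\sim\theta_2\sim2\epsilon$ and $\gamma\sim\epsilon$, whereas $\theta_1\rho\sim4\epsilon^2$.

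## VII. Conclusion

Under A1–A3, the best online exponent is $\min\{\theta_1,\theta_2,\eta+\kappa\}$, and a rule based on the current queue attains it. The term $\eta$ comes from guarding against a burst and a lull at the same time. The term $\kappa$ is the gain from leaving low jobs undecided.

For slotted unit jobs with two rewards and ordered deadlines, the same two risks describe the optimal regret exactly, and repeated balancing approximates it. The exponent for general random deadlines, and a regret approximation scheme for three or more rewards, are not settled here.

## Appendix: Random walk estimates

Lorden's inequality [17] concerns a walk with i.i.d. increments $\xi$ of positive mean and finite variance. It states that the mean overshoot at the first passage above any level $b\ge0$ is at most $\mathbb E(\xi^+)^2/\mathbb E\xi$. By A1 and A3, all tilted increments used in this paper have finite variance.

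*Proof of Lemma 1.* Write $S_j$ for the walk and $\theta$ for its root in A3. Tilt each increment by $e^{\theta\xi}$. By convexity, the tilted mean is positive. The tilted walk is therefore transient, and its expected number of visits to any unit interval is at most $C$. Hence
$$\sum_j\mathbb P(S_j\ge b)=\sum_j\tilde{\mathbb E}\big[e^{-\theta S_j};S_j\ge b\big]\le C\sum_{l\ge0}e^{-\theta(b+l)}.$$
Integrating over the level gives the second sum in (a).

For (b), let $\tau$ be the first passage above $b$. Lorden's inequality and Wald's identity give $\tilde{\mathbb E}(S_\tau-b)\le C$ and $\tilde{\mathbb E}\tau\le C(b+1)$. By Markov's inequality, the event $\{S_\tau\le b+4C,\ \tau\le4C(b+1)\}$ has tilted probability at least $1/2$. Its original probability is thus at least $\frac12e^{-\theta(b+4C)}$. ∎

## References

[1] L. Raviv and A. Leshem, "Maximizing service reward for queues with deadlines," arXiv:1805.11681, 2018.

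[2] S. S. Panwar, D. Towsley and J. K. Wolf, "Optimal scheduling policies for a class of queues with customer deadlines to the beginning of service," *J. ACM*, 1988.

[3] B. Hajek and P. Seri, "Lex-optimal on-line multiclass scheduling with hard deadlines," *Math. Oper. Res.*, 2005.

[4] R. Givan, E. K. P. Chong and H. S. Chang, "Scheduling multiclass packet streams to minimize weighted loss," *Queueing Systems*, 2002.

[5] P. Veselý, M. Chrobak, Ł. Jeż and J. Sgall, "A φ-competitive algorithm for scheduling packets with deadlines," *Proc. SODA*, 2019.

[6] E. K. P. Chong, R. Givan and H. S. Chang, "A framework for simulation-based network control via hindsight optimization," *Proc. IEEE CDC*, 2000.

[7] R. Bent and P. Van Hentenryck, "The value of consensus in online stochastic scheduling," *Proc. ICAPS*, 2004.

[8] Y. Chen and D. A. Goldberg, "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv:1807.02227.

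[9] S. Cetin, Y. Chen and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458.

[10] Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve, "Heavy traffic analysis for EDF queues with reneging," *Ann. Appl. Probab.*, 2011.

[11] R. Atar and A. Cohen, "Asymptotically optimal control for a multiclass queueing model in the moderate deviation heavy traffic regime," arXiv:1510.04127.

[12] C. Onyeze, S. R. Sinclair, C. Hssaine and S. Banerjee, "Sequential fair allocation with replenishments: A little envy goes an exponentially long way," arXiv:2508.21753.

[13] R. Levi, R. O. Roundy, D. B. Shmoys and V. A. Truong, "Approximation algorithms for capacitated stochastic inventory control models," *Oper. Res.*, 2008.

[14] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," *SIAM J. Comput.*, 2007.

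[15] L. K. Fleischer, "Approximating fractional multicommodity flow independent of the number of commodities," *SIAM J. Discrete Math.*, 2000.

[16] M. Kapralov, "Better bounds for matchings in the streaming model," arXiv:1206.2269.

[17] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, 1970.
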